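# Attainability of the Cramér–Rao Bound by Exactly Unbiased Estimators in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuh, Kao and Pang showed that the inverse Fisher information bounds from below the limiting normalized variance of the best exactly unbiased estimator in a hidden Markov model. We ask whether equality holds. We first give a device that removes unknown coefficients from estimating equations without creating bias. With it we prove equality for every estimable function in stationary Poisson, Gaussian and categorical hidden Markov models and in Gaussian ARMA models, at every parameter satisfying an explicit nondegeneracy condition. For smooth finite-state models on a finite alphabet, we compute the limit at nondegenerate parameters; it can exceed the bound. When the initial state is fixed, we prove a dichotomy for rationally parametrized models: either the bound is attained almost everywhere, or almost everywhere the risk of unbiased estimators stays bounded away from zero.

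**Keywords:** ARMA model, Barankin bound, Cramér–Rao lower bound, Fisher information, hidden Markov model, polynomial identity, unbiased estimation.

## 1 Introduction

The Cramér–Rao inequality is a standard benchmark in statistics, signal processing and econometrics. It concerns estimators that are exactly unbiased at the given sample size. For hidden Markov models (HMMs), the maximum likelihood estimator is asymptotically efficient [2], but it is biased. Fuh, Kao and Pang [6, Theorem 3] state the inequality for exactly unbiased estimators in general HMMs. This raises the question of whether any such estimator reaches their bound.

To formulate it, let $V_n(g;\theta_0)$ be the infimum of $\operatorname{Var}^{\theta_0}T$ over all statistics $T(Y_{1:n})$ with $E^\theta T=g(\theta)$ for every $\theta\in\Theta$. This is Barankin's bound [1]. With $I(\theta_0)$ the Fisher information per observation, put
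$$\mathrm{CR}(g;\theta_0)=\sup\{(v^t\nabla g(\theta_0))^2:\ v^tI(\theta_0)v\le1\}.$$
This equals $\nabla g^tI^{-1}\nabla g$ when $I$ is invertible. We ask whether
$$\lim_{n\to\infty}nV_n(g;\theta_0)=\mathrm{CR}(g;\theta_0).\tag{1}$$
We allow a general $g$ because label symmetry often leaves $\theta$ itself with no unbiased estimator.

For i.i.d. data there are two classical routes to (1). One conditions on a sufficient statistic, as Portnoy [16] did for exponential families. The other uses the fact that a product of expectations is an expectation. Each polynomial relation among moments then yields an unbiased estimator of zero, which can be subtracted to reduce variance; see [9] for an algebraic study of such estimators. Even for i.i.d. data, optimal unbiased estimators can be inefficient [14].

Neither route is open for an HMM. There is in general no low-dimensional sufficient statistic, and distant observations are only approximately independent. Multiplying distant blocks therefore leaves a bias.

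We show that this bias can be cancelled exactly, by a noncommutative form of Cramer's rule applied to blocks of observations. This proves (1) in the standard models. It also shows what replaces (1) in other models, and why fixing the initial state, as in [6], can make the left side infinite.

For dependent data, the closest results we know concern observed Markov chains [7, 12] and sample autocovariances [10, 15]. The adaptive subtraction of mean-zero statistics is used in [12]. The closest algebraic idea is due to Navascués and Vértesi [13]. They use matrix identities and the central polynomials of Formanek [5] and Razmyslov [17] to annihilate and cut matrix product states. We also use Razmyslov's trace identity for alternating polynomials, the moment determinants of Lindsay [11], and the observable operators of spectral learning [8].

Section 2 contains the stationary results, and Section 3 treats a fixed initial state. Examples and open cases are in Sections 4 and 5. Proofs are collected in the Appendix.

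## 2 Main Results

### 2.1 Notations and Conditions

Let $(Y_t)_{t\in\mathbb Z}$ be stationary under $P^\theta$, where $\Theta$ is open in a Euclidean space, and let $\tau$ be the shift. A function of finitely many observations is *local*. We call $g$ *estimable* if $g(\theta)=E^\theta u$ for a local $u$ with $E^\theta u^4<\infty$ for all $\theta$. The following conditions are assumed throughout.

**C1.** For each $\theta$, the maximal correlation $\rho(\ell)$ between $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge\ell}$ is at most $C\gamma^\ell$. Here $C$ and $\gamma<1$ may depend on $\theta$.

**C2.** For each $\theta_0$ and $n$, the likelihood ratio $dP^\theta/dP^{\theta_0}$ of $Y_{1:n}$ exists near $\theta_0$ and is differentiable at $\theta_0$ in $L^2(P^{\theta_0})$. Its derivative $S_n$ satisfies $I_n:=E^{\theta_0}S_nS_n^t=O(n)$.

**C3.** There is a vector space $F$ of functions of one observation, of at most countable dimension, containing the constant function $e\equiv1$. Its members have moments of all orders, locally bounded in $\theta$. For all $m$ and $\theta$, the space $F^{\otimes m}$ is dense in $L^2$ of the law of $Y_{1:m}$.

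**Remark 1.** These conditions hold for finite-state HMMs with positive transitions and positive categorical, Poisson or Gaussian emissions. Condition C2 passes from $(X,Y)$ to $Y$ by conditional expectation. For $F$ take all functions in the categorical case, and the polynomials otherwise. The conditions also hold for Gaussian processes with a smoothly parametrized positive rational spectral density.

Let $\mathcal A=\bigoplus_{m\ge0}F^{\otimes m}$, with **concatenation** as product. The word $\phi_1\cdots\phi_m$ represents the statistic $\prod_t\phi_t(Y_t)$. Thus $ae^Lb$ means: apply $a$, skip $L$ observations, then apply $b$. Write $\langle u\rangle_\theta$ for the expectation of $u$, and omit the subscript at $\theta_0$. Define
$$\mathcal N_\theta=\{u:\langle aub\rangle_\theta=0\ \ \forall a,b\},\qquad \mathcal L_\theta=\{u:\langle au\rangle_\theta=0\ \ \forall a\},\qquad \mathcal Z=\bigcap_\theta\mathcal L_\theta .$$
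Here $\mathcal N_\theta$ is a two-sided ideal contained in the left ideal $\mathcal L_\theta$. By C3, members of $\mathcal Z$ have conditional mean zero given the past, under every $\theta$. The sign $\equiv$ means congruence modulo $\mathcal N_\theta$ for every $\theta$.

Let $\mathcal H$ be the Hilbert space generated by the local functions in $L^2(P^{\theta_0})$ under the form
$$\sigma(u,w)=\sum_{t\in\mathbb Z}\operatorname{Cov}^{\theta_0}(u,\tau^tw),\qquad\sigma^2(u)=\sigma(u,u).$$
Let $\mathcal U\supset\mathcal Z$ consist of those local functions in $L^2(P^{\theta_0})$ that have mean zero under every $\theta$. Write $\mathcal U^\perp\subset\mathcal Z^\perp$ for the annihilators in $\mathcal H^*$. Let $\partial_vu$ be the derivative of $E^\theta u$ at $\theta_0$ in direction $v$.

A *derivation at $\theta_0$* on an algebra of functions of $\theta$ is a linear functional $\delta$ with $\delta(\kappa\kappa')=\kappa(\theta_0)\delta\kappa'+\kappa'(\theta_0)\delta\kappa$.

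### 2.2 Preliminary Results

The first two lemmas reduce the problem to finding $\mathcal Z^\perp$.

**Lemma 1.** *The limit $I(\theta_0)=\lim I_n/n$ exists, and $\|\partial_v\|^2=v^tI(\theta_0)v$. For estimable $g=E^\theta u$,*
$$\mathrm{CR}(g;\theta_0)\le\lim_n nV_n(g;\theta_0)=\operatorname{dist}^2(u,\mathcal U)\le\operatorname{dist}^2(u,\mathcal Z).$$

**Lemma 2.** *For estimable $g=E^\theta u$, there is one sequence of exactly unbiased estimators $T_n(Y_{1:n})$ such that $n\operatorname{Var}^{\theta_0}T_n\to\operatorname{dist}^2(u,\mathcal Z)$ at every $\theta_0\in\Theta$.*

Call $\theta_0$ **tight** if $\mathcal Z^\perp$ consists of the functionals $\partial_v$. At a tight point, Hilbert space duality gives $\operatorname{dist}^2(u,\mathcal Z)=\mathrm{CR}(g;\theta_0)$. Hence (1) holds there for every estimable $g$, and $T_n$ attains the bound at all tight points simultaneously.

Call $\kappa:\Theta\to\mathbb R$ **removable** if there are $A,B\in\mathcal A$, not depending on $\theta$, with
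$$B\equiv\kappa(\theta)A,\qquad\langle A\rangle\ne0.\tag{2}$$

**Lemma 3.**

(i) *The removable functions form an algebra $\mathcal K$. Finitely many of them admit a common $A$.*

(ii) *Allowing $A$ and $B$ in (2) to have coefficients in $\mathcal K$ gives no new functions.*

(iii) *For each $D\in\mathcal Z^\perp$ there is a derivation $\delta$ on $\mathcal K$ with the following property. If $\kappa_j\in\mathcal K$ and $\sum_j\kappa_j(\theta)u_j\in\mathcal L_\theta$ for all $\theta$, then*
$$\sum_j\kappa_j(\theta_0)D(u_j)+\sum_j\langle u_j\rangle\,\delta\kappa_j=0.\tag{3}$$

**Lemma 4.** *Suppose that $u_{i0}\equiv\sum_{j=1}^r\kappa_j(\theta)u_{ij}$ for $1\le i\le r$, and that $\det[\langle u_{ij}\rangle]_{i,j=1}^r\neq0$. Then $\kappa_1,\dots,\kappa_r$ are removable.*

The last lemma produces a statistic that separates past from future exactly, whatever the parameter.

**Lemma 5.** *Let $\chi_\theta$ be a polynomial with coefficients in $\mathcal K$ such that $\chi_\theta(e)\equiv0$ and $\chi'_{\theta_0}(1)\ne0$. Then there is $\Pi\in\mathcal A$ such that $c(\theta)=\langle\Pi\rangle_\theta$ satisfies $c(\theta_0)\neq0$ and*
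$$\langle a\Pi b\rangle_\theta=c(\theta)\langle a\rangle_\theta\langle b\rangle_\theta\qquad\text{for all }a,b,\theta.\tag{4}$$
*Moreover, for all $u\in\mathcal A$, the function $\langle u\rangle_\theta$ is removable, and $D(u)=\delta\langle u\rangle_\theta$ in Lemma 3(iii).*

### 2.3 Main Results

Call $\{f_\xi\}$, with $\xi$ in an open subset of $\mathbb R^s$, a *moment family* if two conditions hold. First, $\xi_l=E_\xi h_l$ for some $h_1,\dots,h_s\in F$. Second, $E_\xi\phi$ is a polynomial in $\xi$ for every $\phi\in F$. Examples are the categorical laws, the Poisson laws, and the multivariate Gaussian laws with unknown mean and covariance.

**Theorem 1.** *Consider a stationary $k$-state HMM with an unknown positive transition matrix $P$ and unknown emission laws $f_{\xi_1},\dots,f_{\xi_k}$ from a moment family. Suppose the emission laws are linearly independent at $\theta_0$. Then $\theta_0$ is tight in each of the following cases:*

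(a) *$P$ is invertible at $\theta_0$;*

(b) *$s=1$, and every power $\xi^j$ equals $E_\xi\phi_j$ for some $\phi_j\in F$.*

**Remark 2.** Case (b) covers Poisson emissions and Gaussian emissions with known variance. In these models every parameter with distinct means is tight, even if the true process is i.i.d.

The next theorem has a continuous hidden state.

**Theorem 2.** *Consider the centred, causal, invertible Gaussian ARMA$(p,q)$ model, with unknown coefficients and innovation variance. Suppose that at $\theta_0$ the autoregressive and moving average polynomials are coprime, and that at least one has full degree. Then $\theta_0$ is tight.*

Now let the alphabet be finite, with positive word probabilities $p_w(\theta)$, and allow any parametrization. Let $\mathcal R$ be the algebra generated by the functions $p_w$. For a derivation $\delta$ on $\mathcal R$ at $\theta_0$, put
$$\mathcal I(\delta)=\lim_n\frac1n\sum_{|w|=n}\frac{(\delta p_w)^2}{p_w(\theta_0)}\in[0,\infty].$$
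Let $d(\theta)$ be the least degree of a nonzero polynomial $\chi$ with $\chi(e)\in\mathcal N_\theta$. This is the order of the shortest linear recurrence shared by all sequences $L\mapsto\langle ae^Lb\rangle_\theta$. By the Cayley–Hamilton theorem, $d$ is bounded in every finite-state HMM, including those whose emissions depend on the previous observation.

**Theorem 3.** *If $d(\theta_0)=\sup_\Theta d<\infty$, then for every estimable $g$,*
$$\lim_n nV_n(g;\theta_0)=\sup\{(\delta g)^2:\ \delta\text{ a derivation on }\mathcal R\text{ at }\theta_0,\ \mathcal I(\delta)\le1\}.\tag{5}$$
*The estimators of Lemma 2 attain this limit.*

**Remark 3.** The derivations form the Zariski tangent space of the model. Thus (5) is the Cramér–Rao bound computed from the polynomial relations among word probabilities alone.

Call the model *rational* if each $p_w$ is a quotient of polynomials whose denominator does not vanish on $\Theta$.

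**Corollary 1.** *In a rational model with $d$ bounded, almost every $\theta_0$ maximizes $d$ and is tight. If the coordinates of $\theta$ are estimable, then every maximizer of $d$ is tight.*

## 3 A Fixed Initial State

The bound in [6] is stated under the law $P_x^\theta$ of a chain started at a given state $x$. A function $g(\theta)=E_x^\theta u$ is then tied to the beginning of the record, and shifts of $u$ are no longer unbiased for it.

Consider a $k$-state HMM on a finite alphabet whose transition and emission probabilities are positive and rational in $\theta$. For $\phi\in F$ put
$$\Lambda_\theta(\phi)=\operatorname{diag}\big(E^\theta[\phi(Y_1)\mid X_1=x]\big)_x,\qquad M_\theta(\phi)=\Lambda_\theta(\phi)P_\theta,\tag{6}$$
and extend $M_\theta$ multiplicatively to $\mathcal A$. With $\pi_\theta$ the stationary row vector,
$$\langle u\rangle_\theta=\pi_\theta M_\theta(u)\mathbf 1,\qquad E_x^\theta u=(M_\theta(u)\mathbf 1)_x.$$
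Assume that the model is *minimal*: for some $\theta$, the vectors $\pi_\theta M_\theta(a)$ span $\mathbb R^k$, and so do the vectors $M_\theta(b)\mathbf 1$. This then holds outside a proper algebraic set. Define $V_n^x$ like $V_n$, with $P^\theta_x$ in place of $P^\theta$.

**Theorem 4.** *Let $g(\theta)=E_x^\theta u$ with $u\in\mathcal A$.*

(a) *If $g$ is a quotient of two elements of $\mathcal R$, then $nV_n^x(g;\theta_0)\to\mathrm{CR}(g;\theta_0)$ for almost every $\theta_0$.*

(b) *Otherwise, for almost every $\theta_0$ there is $\varepsilon>0$ such that $E_x^{\theta_0}|T-g(\theta_0)|\ge\varepsilon$ for every $n$ and every unbiased $T(Y_{1:n})$.*

## 4 Examples

**Example 1. Standard models.** In a Poisson or Gaussian HMM, probabilities such as $P^\theta(Y_1>y,\,Y_2>y)$ have exactly unbiased efficient estimators at the parameters of Theorem 1.

In a Gaussian ARMA$(p,q)$ model, sample autocovariances are in general efficient only at lags up to $p-q$ [10, 15]. Theorem 2 gives exactly unbiased efficient estimators at every lag.

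The stationary temporal restricted Boltzmann machine discussed in [6] is rational in the exponentials of its weights, so Corollary 1 applies to it.

**Example 2. A degenerate point at which the limit is twice the bound.** Let $\theta\in(-1,1)$. Take a chain on $\{0,1\}$ with
$$p(0,1)=\frac14,\qquad p(1,0)=\frac{1-\theta^2}{4(1+\theta^2)},$$
so that $\pi(1)=(1+\theta^2)/2$. The observation is a pair $(Y',Y'')$ of conditionally independent signs. Both have mean zero in state 0. In state 1 their means are $2\theta/(1+\theta^2)$ and $2\theta/(1+\theta^2)^2$. Then $E^\theta Y_t'=\theta$.

Expand an unbiased estimator of $\theta$ in products of distinct signs. Unbiasedness is an identity of rational functions, so we may let $\theta\to\infty$ in it. Every product other than a single $Y'_t$ has bounded expectation in this limit. Hence the coefficients of $Y_1',\dots,Y_n'$ sum to 1.

At $\theta=0$ the products are orthonormal, so $nV_n=1$. The score there is $\sum_t(Y'_t+Y''_t)$, so $\mathrm{CR}=1/2$. At every $\theta\neq0$ we have $d(\theta)=2$, and (1) holds by Corollary 1. Thus the condition on $d$ in Theorem 3 and Corollary 1 cannot be dropped.

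**Example 3. A binary symmetric channel with a known start.** Let $X$ be a symmetric $\pm1$ chain with known correlation in $(0,1)$, started at $+1$. Let $Y_t=X_t\epsilon_t$, where the $\epsilon_t$ are independent signs with mean $\theta\in(0,1)$. The parameter is identifiable, $I(\theta)>0$, and $Y_1$ is unbiased for $\theta$.

If $T$ is unbiased, the polynomial identity $E_+^\theta T=\theta$ extends to negative $\theta$. Since $Y$ has the same law under $P_+^{-\theta}$ and $P_-^\theta$, we get $E_-^\theta T=-\theta$. The laws of $Y$ satisfy $P_-^\theta\le KP_+^\theta$ for a constant $K$. Therefore $E_+^\theta|T-\theta|\ge2\theta/K$ for every $n$. The left side of the Cramér–Rao inequality in [6] is thus infinite at every parameter, although unbiased estimators exist.

## 5 Conclusion

At the nondegenerate parameters of the standard stationary models, exact unbiasedness costs nothing asymptotically. In other models its cost is determined by algebraic properties that the Fisher information does not detect. With a fixed initial state, the cost can be infinite.

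Our results give no rate of convergence in (1). We also leave open Gaussian HMMs with unknown variances at singular transition matrices, and nonlinear models with continuous states, such as GARCH models and recurrent networks.

## Appendix: Proofs of the Main Results

### A.1 Proofs of Lemmas 1 and 2

Write $\bar w_n$ for the average of the shifts of $w$ that fit inside $Y_{1:n}$. By C1, $n\operatorname{Var}\bar w_n\to\sigma^2(w)$.

*Proof of Lemma 1.* Let $w$ depend on $m$ consecutive observations, and put $\ell=\lceil\sqrt m\rceil$. Split the shifts of $w$ into residue classes modulo $m+\ell$. Within a class, terms $i$ steps apart have correlation at most $\rho(i\ell)$. Minkowski's inequality gives
$$\sigma^2(w)\le(m+\ell)\Big(1+2\sum_{i\ge1}\rho(i\ell)\Big)\operatorname{Var}w=(1+\varepsilon_m)\,m\operatorname{Var}w,\tag{7}$$
where $\varepsilon_m\to0$ does not depend on $w$. With C3, this shows that $\mathcal A$ is dense in $\mathcal H$.

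Let $D$ be a shift-invariant linear functional with $D(1)=0$. Suppose that $D(w)=E[ws_m]$ on $L^2(Y_{1:m})$, with $s_m\in L^2(Y_{1:m})$. We claim that
$$\lim_m E s_m^2/m=\|D\|^2\in[0,\infty].\tag{8}$$
Since $D(w)^2=D(\bar w_n)^2\le\operatorname{Var}(\bar w_n)Es_n^2$, the lower limit is at least $\|D\|^2$. If $\|D\|<\infty$, then (7) gives
$$(Es_m^2)^2=D(s_m)^2\le\|D\|^2(1+\varepsilon_m)\,m\,Es_m^2,$$
which bounds the upper limit. Taking $s_m=v^tS_m$ proves the first assertion.

For $z\in\mathcal U$, the estimator $\overline{(u+z)}_n$ is unbiased. Hence $\limsup nV_n\le\operatorname{dist}^2(u,\mathcal U)$. Conversely, if $T(Y_{1:n})$ is unbiased with finite variance, then $T-u\in\mathcal U$. By (7),
$$\operatorname{dist}^2(u,\mathcal U)\le\sigma^2(T)\le(1+\varepsilon_n)\,n\operatorname{Var}T.$$
The two remaining inequalities hold because $\partial_v\in\mathcal U^\perp$ and $\mathcal Z\subset\mathcal U$. ∎

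*Proof of Lemma 2.* Let $z_1,z_2,\dots$ span $\mathcal Z$, and fix $J$. Let $\lambda(\theta)$ minimize
$$\sigma_\theta^2\Big(u+\sum_{j\le J}\lambda_jz_j\Big)+|\lambda|^2/J\qquad\text{over }|\lambda|\le J.$$
As $J\to\infty$, the first term at the minimizer tends to $\operatorname{dist}^2_\theta(u,\mathcal Z)$.

Estimate the coefficients of this quadratic from the first $\lfloor\sqrt n\rfloor$ observations, by summing sample covariances over lags up to $\log n$. Replace the estimated matrix by its positive semidefinite part, and let $\hat\lambda$ be the resulting minimizer. Put
$$T_n^J=\bar u+\sum_{j\le J}\hat\lambda_j\bar z_j,$$
with the averages taken over the remaining observations. Each $\bar z_j$ has mean zero given the first part of the sample. So $T_n^J$ is exactly unbiased.

Choose sets $\Theta_i\uparrow\Theta$ on each of which C1 holds with common constants, and the fourth moments of $u$ and of each $z_j$ are bounded. The following estimates are uniform on $\Theta_i$.

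By Chebyshev's inequality the estimated coefficients are consistent. Hence $\hat\lambda-\lambda(\theta)\to0$ in probability, and in $L^4$ because it is bounded. The sum of the shifts of $z_j$ splits into finitely many martingales, so Burkholder's inequality gives $\|\bar z_j\|_4=O(n^{-1/2})$. It follows that
$$n\operatorname{Var}^\theta T_n^J\to\sigma_\theta^2\Big(u+\sum_j\lambda_j(\theta)z_j\Big).$$
Finally, let $J=J_n\to\infty$ so slowly that the error in this limit is at most $1/J$ on $\Theta_J$. ∎

### A.2 Proofs of Lemmas 3–5

By C1 and Hölder's inequality,
$$\langle a_1e^La_2\cdots e^La_r\rangle_\theta\to\prod_i\langle a_i\rangle_\theta\qquad(L\to\infty).\tag{9}$$
We need the corresponding product rule.

**Lemma 6.** *For $D\in\mathcal H^*$ and $a,b\in\mathcal A$, we have $D(ae^Lb)\to D(a)\langle b\rangle+\langle a\rangle D(b)$.*

*Proof.* The functional $D$ is shift invariant and vanishes on constants. By bilinearity we may therefore assume that $a$ and $b$ are homogeneous and centred. We show that $w=ae^Lb$ tends weakly to zero in $\mathcal H$. Constants below do not depend on $L$ or $t$.

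For $t\ge0$, the first factor $a$ in $w\cdot\tau^tw$ precedes all other factors by $\min(t,L)-O(1)$ steps. Also $|Ew|\le C\gamma^L$. Thus $|\operatorname{Cov}(w,\tau^tw)|\le C\gamma^{\min(t,L)}$. For $t>2L$, this covariance is also at most $C\gamma^{t-L}$ in absolute value. Summing shows that $\sigma^2(w)$ is bounded.

Now fix a centred $u\in\mathcal A$. For every $t$, either $a$ precedes both $b$ and $\tau^tu$ by $L/2-O(1)$ steps, or $b$ follows both $a$ and $\tau^tu$ by that many. So $|\operatorname{Cov}(w,\tau^tu)|\le C\gamma^{L/2}$. For $|t|>2L$ we also have the bound $C\gamma^{|t|-L}$. Hence $\sigma(w,u)\to0$, and density of $\mathcal A$ finishes the proof. ∎

*Proof of Lemma 3.* (i) Let $(A,B)$ and $(A',B')$ correspond to $\kappa$ and $\kappa'$. By (9), $A''=Ae^LA'$ has $\langle A''\rangle\ne0$ for large $L$. Moreover,
$$Be^LA'\equiv\kappa A'',\qquad Ae^LB'\equiv\kappa'A'',\qquad Be^LB'\equiv\kappa\kappa'A''.$$

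(ii) Choose $B_j\equiv\kappa_jA_0$ for all coefficients $\kappa_j$ that occur. The element $\sum_jB_je^Lu_j$ does not depend on $\theta$, and it is congruent to $A_0e^L\sum_j\kappa_j(\theta)u_j$. Make this replacement in both $A$ and $B$, and apply (9).

(iii) Define
$$\delta\kappa=\frac{D(B)-\kappa(\theta_0)D(A)}{\langle A\rangle}.$$
If $(A',B')$ is another pair for $\kappa$, then $Be^LA'-Ae^LB'\in\mathcal Z$. Apply $D$ and let $L\to\infty$. Since $\langle B\rangle=\kappa(\theta_0)\langle A\rangle$, and likewise for $B'$, Lemma 6 shows that both pairs give the same value. By (i), $\delta$ is linear.

To prove (3), choose $B_j\equiv\kappa_jA$. Then
$$\sum_jB_je^Lu_j\equiv Ae^L\sum_j\kappa_j(\theta)u_j\in\mathcal L_\theta,$$
so the left side lies in $\mathcal Z$. Lemma 6 gives
$$\sum_jD(B_j)\langle u_j\rangle+\langle A\rangle\sum_j\kappa_j(\theta_0)D(u_j)=0.$$
Substitute $D(B_j)=\langle A\rangle\delta\kappa_j+\kappa_j(\theta_0)D(A)$ and use $\sum_j\kappa_j(\theta_0)\langle u_j\rangle=0$. This yields (3).

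Finally, let $B'\equiv\kappa'A'$. Applying (3) to $\kappa\kappa'A'-\kappa B'\equiv0$ gives the product rule for $\delta$. ∎

*Proof of Lemma 4.* Put
$$A=\sum_{\omega\in\mathfrak S_r}\operatorname{sgn}(\omega)\,u_{1\omega(1)}e^Lu_{2\omega(2)}\cdots e^Lu_{r\omega(r)}.\tag{10}$$
By (9), $\langle A\rangle\to\det[\langle u_{ij}\rangle]\neq0$. Fix a large $L$. The expression (10) is multilinear and alternating in the columns of $[u_{ij}]$. Replacing column $j$ by $(u_{i0})_i$ therefore gives an element $B_j\equiv\kappa_jA$. ∎

*Proof of Lemma 5.* Since $\chi_\theta(1)=\langle\chi_\theta(e)\rangle_\theta=0$, we can write $\chi_\theta(x)=(x-1)\zeta_\theta(x)$. Then $\zeta_\theta(e)e^L\equiv\zeta_\theta(e)$ for all $L$, so (9) gives
$$\langle a\,\zeta_\theta(e)\,b\rangle_\theta=\zeta_\theta(1)\langle a\rangle_\theta\langle b\rangle_\theta.\tag{11}$$
The coefficients $\kappa_j$ of $\zeta_\theta$ are removable. Choose $B_j\equiv\kappa_jA$ and put
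$$\Pi=\Big(\sum_je^jB_j\Big)e^L\Big(\sum_jB_je^j\Big)\equiv\zeta_\theta(e)\,Ae^LA\,\zeta_\theta(e).$$
Then (4) holds with $c(\theta)=\zeta_\theta(1)^2\langle Ae^LA\rangle_\theta$. This is nonzero at $\theta_0$ for large $L$.

By (4), $\Pi u\Pi\equiv\langle u\rangle_\theta\Pi\Pi$, so $\langle u\rangle_\theta$ is removable. Also $\Pi e^mu-\langle u\rangle_\theta\Pi\in\mathcal L_\theta$ for all $m$ and $\theta$. Equation (3) gives
$$D(\Pi e^mu)-\langle u\rangle D(\Pi)=c(\theta_0)\,\delta\langle u\rangle_\theta.$$
As $m\to\infty$, the left side tends to $c(\theta_0)D(u)$ by Lemma 6. ∎

### A.3 Proof of Theorem 1

Use the matrices (6), and note that $\ker M_\theta\subset\mathcal N_\theta$. After a linear change of $h_1,\dots,h_s$, the first coordinates $\mu_x=\xi_{x1}$ are distinct at $\theta_0$. Put $V(\mu)=\prod_{x<y}(\mu_x-\mu_y)^2$. Let $\eta$ list the functions
$$\sum_x\mu_x^i\quad(1\le i\le k),\qquad\sum_x\mu_x^i\xi_{xl}\quad(0\le i<k,\ 2\le l\le s),$$
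$$m_{ij}=\sum_{x,y}\pi_xP_{xy}\mu_x^i\mu_y^j\quad(1\le i<k,\ 0\le j<k).$$
Let $\mathcal K_0$ be the ring of quotients $\kappa/\kappa'$, where $\kappa,\kappa'\in\mathcal K$ are rational functions and $\kappa'(\theta_0)\neq0$.

In each case we show that all $\operatorname{tr}P^j$ are removable and that the entries of $\eta$ lie in $\mathcal K_0$. By Newton's identities, the first fact makes Lemma 5 applicable to the characteristic polynomial of $P$.

*Case (a).* By linear independence and C3, there are $\phi_1,\dots,\phi_k\in F$ such that $O=[E_{\xi_x}\phi_i]_{x,i}$ is invertible at $\theta_0$. Then
$$H(u):=[\langle\phi_iu\phi_j\rangle_\theta]_{i,j}=O^t\operatorname{diag}(\pi)P\,M_\theta(u)\,O,$$
so $\mathcal N_{\theta_0}=\ker M_{\theta_0}$. The algebra $M_{\theta_0}(\mathcal A)$ contains $\lim P^L=\mathbf 1\pi$. It therefore contains the matrices $M(\phi_j)\mathbf 1\pi M(\phi_i)$, which span all $k\times k$ matrices.

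Choose $u_1,\dots,u_{k^2}$ mapped to a basis by $M_{\theta_0}$. Then choose $a_i,b_i$ with $\det[\langle a_iu_jb_i\rangle]\ne0$. Form $A$ by (10) from $u_{ij}=a_iu_jb_i$, with $L$ large. Let $B_l$ be the same expression with $u_l$ replaced by $e^mu_l$.

An alternating $r$-linear map $C$ on an $r$-dimensional space satisfies
$$\sum_lC(w_1,\dots,\Gamma w_l,\dots,w_r)=\operatorname{tr}(\Gamma)\,C(w_1,\dots,w_r)$$
for every linear map $\Gamma$. Take $\Gamma$ to be left multiplication by $P^m$ on $k\times k$ matrices. This gives $\sum_lB_l\equiv k\operatorname{tr}(P^m)A$, so the traces are removable.

By Lemma 5, all moments lie in $\mathcal K$. Hence $\mathcal K_0$ contains the entries of
$$N(u)=H(1)^{-1}H(u)=O^{-1}M_\theta(u)O,\qquad N(\phi)N(e)^{-1}=O^{-1}\Lambda_\theta(\phi)O,$$
where $1$ is the empty word. It also contains the entries of $\pi O=(\langle\phi_i\rangle_\theta)_i$ and of $O^{-1}\mathbf 1=H(1)^{-1}(\pi O)^t$. The entries of $\eta$ are traces of products of the $\Lambda_\theta(h_l)$, or have the form $\pi\Lambda_\theta(h_1)^iP\Lambda_\theta(h_1)^j\mathbf 1$. So they lie in $\mathcal K_0$.

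*Case (b).* Take $\phi_0=e$. For a polynomial $G(\lambda_1,\dots,\lambda_m)$, obtain $[G]\in F^{\otimes m}$ by replacing each $\lambda_t^j$ with $\phi_j(Y_t)$. With $J_x$ the projection on coordinate $x$,
$$M_\theta([G])=\sum_{x_1,\dots,x_m}G(\mu_{x_1},\dots,\mu_{x_m})\,J_{x_1}P\cdots J_{x_m}P.$$
For $G=V(\lambda_1,\dots,\lambda_k)$, only permutations of the $k$ states contribute, and $\langle[V]\rangle>0$. Thus $[SV]\equiv S(\mu)[V]$ for every symmetric polynomial $S$. So all symmetric polynomials in $\mu$ are removable.

Let $\ell_x$ be the Lagrange polynomials of the nodes $\mu_x$. The coefficients of
$$K_\theta(\lambda,\lambda')=V(\mu)\sum_x\ell_x(\lambda)\ell_x(\lambda')$$
are symmetric polynomials in $\mu$, and $K_\theta(\mu_x,\mu_y)=V(\mu)1_{x=y}$. Put
$$B=\sum_{i=1}^k\big[V(\lambda_1,\dots,\lambda_i,\lambda_{i+j+1},\dots,\lambda_{k+j})\,K_\theta(\lambda_i,\lambda_{i+j})\big].$$
Since $J_xP^jJ_x=(P^j)_{xx}J_x$, we have $B\equiv\operatorname{tr}(P^j)\,V(\mu)[V]$. Lemma 3(ii) shows that $\operatorname{tr}P^j$ is removable. By Lemma 5, so is $m_{ij}=\langle\phi_i\phi_j\rangle_\theta$. Thus all entries of $\eta$ are removable.

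*Conclusion.* The omitted moments are $m_{00}=1$ and $m_{0j}=m_{j0}$. The power sums determine $\mu$ smoothly near $\theta_0$, and Vandermonde inversion then determines $\xi_{xl}$ and $\pi_xP_{xy}$. The number of entries of $\eta$ equals $\dim\Theta$, so $\eta$ is a local coordinate system.

Substitute these inversion formulas into the sum over hidden paths for $\langle u\rangle_\theta$. The only denominators are powers of $V(\mu)$ and $\prod_x\pi_x$. After they are cleared, the expression is a polynomial in $\mu$ and the last two groups of entries of $\eta$, and it is symmetric in $\mu$. Hence
$$Q(\eta)\langle u\rangle_\theta=R(\eta)\tag{12}$$
for polynomials $Q,R$ with $Q(\eta(\theta_0))\neq0$.

Let $D\in\mathcal Z^\perp$. Extend its derivation $\delta$ to $\mathcal K_0$ by the quotient rule. Choose $v$ so that the derivative of $\eta$ in direction $v$ equals $\delta\eta$. By Lemma 5 and (12), $D(u)=\delta\langle u\rangle_\theta=\partial_vu$ on $\mathcal A$. Density gives $D=\partial_v$. ∎

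### A.4 Proof of Theorem 2

Put $s=2-2\cos\omega$. By spectral factorization, we may smoothly reparametrize the model by writing its spectral density as $\psi(s)/(2\pi\chi(s))$. Here
$$\chi(s)=1+\sum_{j=1}^p\kappa_js^j,\qquad\deg\psi\le q,$$
both polynomials are positive on $[0,4]$, and $\theta$ lists their coefficients. At $\theta_0$ they are coprime, and at least one has full degree.

Let $\Delta=2-\tau-\tau^{-1}$ and $W=\chi(\Delta)Y$. Then $\operatorname{Cov}^\theta(W_0,Y_h)=\hat\psi(h)$, the $h$th Fourier coefficient of $\psi(2-2\cos\omega)$. It vanishes for $|h|>q$. View $W_0Y_h$ as an element of $F^{\otimes m}$, on a window that also contains $[-q,q]$. Gaussian integration by parts gives
$$W_0Y_h\equiv\hat\psi(h)\,e^m.\tag{13}$$

For $h>q$, the relations (13) are linear equations for the $\kappa_j$. Their expected coefficient matrix $[\operatorname{Cov}^{\theta_0}(\Delta^jY_0,Y_h)]_{h>q,\,1\le j\le p}$ has rank $p$. Indeed, a nonzero kernel vector is a polynomial $\beta$ with $\deg\beta\le p$ and $\beta(0)=0$, such that $\beta\psi/\chi$ is a polynomial of degree at most $q$. By coprimality, $\beta$ is $\chi$ times a nonconstant polynomial. This forces both $\deg\chi<p$ and $\deg\psi<q$, a contradiction.

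Lemma 4 now shows that the $\kappa_j$ are removable. By (13) and Lemma 3(ii), so are the $\hat\psi(h)$. Thus all coordinates of $\theta$ are removable.

Let $D\in\mathcal Z^\perp$ and put $v=\delta\theta$. Let $G$ be a polynomial in finitely many $W_t$. On a large enough window, $G(W)-E^\theta G(W)$ belongs to $\mathcal N_\theta$. It depends polynomially on $\theta$, since $W$ has spectral density $\chi\psi/2\pi$. Compare (3) with the identity obtained by differentiating its zero mean in direction $v$. This shows that $D$ and $\partial_v$ agree on $G(W)$, with $W$ formed at $\theta_0$.

These functions are dense in $\mathcal H$. To see this, truncate the Fourier series of $1/\chi$ at order $N$. This gives finite linear filters $Y^{(N)}$ of $W$ that approximate $Y$ exponentially fast in every $L^r$. For $u\in\mathcal A$, the difference $u(Y^{(N)})-u(Y)$ depends on $O(N)$ consecutive observations and has exponentially small variance. By (7), it tends to zero in $\mathcal H$. Hence $D=\partial_v$. ∎

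### A.5 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* A derivation $\delta$ on $\mathcal R$ defines the functional $D(u)=\delta\langle u\rangle_\theta$. It is shift invariant and vanishes on constants and on $\mathcal U$. Apply (8) with $s_m(w)=\delta p_w/p_w(\theta_0)$. This shows that $\mathcal I(\delta)$ exists and equals $\|D\|^2$. So every derivation of finite information gives an element of $\mathcal U^\perp$.

Conversely, put $d=d(\theta_0)$. Let $\chi_\theta(x)$ be $x^{d-d(\theta)}$ times the monic minimal polynomial of $e$ modulo $\mathcal N_\theta$. The elements $1,e,\dots,e^{d-1}$ are independent modulo $\mathcal N_{\theta_0}$. Hence there are $a_i,b_i$ with
$$\det[\langle a_ie^{j-1}b_i\rangle]_{i,j=1}^d\neq0.\tag{14}$$
Lemma 4, applied to $a_i\chi_\theta(e)b_i\equiv0$, shows that the coefficients of $\chi_\theta$ are removable. Moreover $\chi'_{\theta_0}(1)\ne0$. Otherwise (11), whose derivation did not use this condition, would give $\zeta_{\theta_0}(e)\in\mathcal N_{\theta_0}$, contradicting minimality.

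By Lemma 5, every $D\in\mathcal Z^\perp$ comes from a derivation on $\mathcal R$. Therefore $\mathcal Z^\perp=\mathcal U^\perp$ is the space of derivations of finite information. Lemmas 1 and 2 complete the proof. ∎

*Proof of Corollary 1.* The determinant (14), chosen at a maximizer of $d$, is a nonzero rational function. So $d$ is maximal almost everywhere.

Choose a maximal algebraically independent set $g_1,\dots,g_r$ among the $p_w$. By the Jacobian criterion, their gradients are independent almost everywhere. Each $p_w$ satisfies a polynomial equation $Q_w(g_1,\dots,g_r,p_w)=0$. Take it of least degree in the last variable. The partial derivative in that variable is then nonzero almost everywhere.

Let $\theta_0$ avoid these countably many null sets, and let $\delta$ be a derivation at $\theta_0$. Some directional derivative agrees with $\delta$ on the $g_i$. The equations $Q_w=0$ force agreement on every $p_w$. So $\theta_0$ is tight.

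If the coordinates of $\theta$ lie in $\mathcal R$, take $v=\delta\theta$. Apply $\delta$ to $Q(\theta)p_w=R(\theta)$, where $Q(\theta_0)\neq0$. This gives $\delta p_w=v^t\nabla p_w$, with no exceptional set. ∎

### A.6 Proof of Theorem 4

*Part (a).* Write $g=r/s$ with $r,s\in\mathcal R$. By Corollary 1, we may assume that $\theta_0$ is tight, maximizes $d$, and has $s(\theta_0)\ne0$. Take $\Pi$ from Lemma 5. By minimality and continuity, for all $\theta$,
$$M_\theta(\Pi)=c(\theta)\mathbf 1\pi_\theta,\qquad M_\theta(z)\mathbf 1=0\quad(z\in\mathcal Z).$$

Let $\mathcal C$ be the set of functions $C$ such that $M_\theta(w)\mathbf 1=C(\theta)\mathbf 1$ for some $w\in\mathcal A$ and all $\theta$. Every shift of such a $w$ has conditional mean $C(\theta)$ given the past, under any initial law. The set $\mathcal C$ is an algebra. It contains every $c(\theta)\langle a\rangle_\theta$, by taking $w=\Pi a$.

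For large $N$, both $C=c^Ns$ and $G=c^Nr$ therefore lie in $\mathcal C$. Rescale them by a common constant so that $C(\theta_0)=1$. Since $G=gC$,
$$g=g(1-C)^2+h,\qquad h=G(2-C)\in\mathcal C.$$
In particular, $\nabla h=\nabla g$ at $\theta_0$.

Let $w$ and $w'$ represent $C$ and $h$. Let $\bar w^{(1)},\bar w^{(2)}$ be averages of $w$ over two disjoint stretches of length $\lfloor n/3\rfloor$ that follow the window of $u$. For $z\in\mathcal Z$ put
$$T=u\,(1-\bar w^{(1)})(1-\bar w^{(2)})+\overline{(w'+z)}_n .$$
Successive conditioning gives $E_x^\theta T=g(\theta)$ for all $\theta$.

At $\theta_0$, each factor $1-\bar w^{(i)}$ has second moment $O(1/n)$ given the past, uniformly in that past. So the first term of $T$ has second moment $O(n^{-2})$. By geometric ergodicity, $n\operatorname{Var}_xT\to\sigma^2(w'+z)$. Taking the infimum over $z$ and using tightness gives
$$\limsup nV_n^x\le\mathrm{CR}(h;\theta_0)=\mathrm{CR}(g;\theta_0).$$

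For the lower bound, let $S_n^x$ be the score under $P_x$. By Fisher's identity, it is a sum of conditional expectations, given the data, of bounded functions of $(X_t,X_{t+1},Y_t)$. Because the transitions are positive, the conditional chain forgets its initial law geometrically fast, uniformly in the data [4, Section 4.3]. Hence $S_n^x$ differs from the stationary score of $Y_{\ell+1:n}$ by $O(\ell)$, uniformly in $n$.

Under $P_x$, the law of $Y_{\ell+1:n}$ has density at most $1+o_\ell(1)$ with respect to its stationary law. Letting $n\to\infty$ and then $\ell\to\infty$ gives $\limsup E_x(v^tS^x_n)^2/n\le v^tIv$. The finite-sample Cramér–Rao inequality yields $\liminf nV_n^x\ge\mathrm{CR}(g;\theta_0)$.

*Part (b).* By minimality, choose $a_i,b_j$ such that $H=[\langle a_ib_j\rangle_\theta]_{i,j=1}^k$ is generically invertible. Let $U$ be the Zariski open set of complex parameters where $M_\theta$ and $\pi_\theta$ are regular and $H$ is invertible. Identify each letter $y$ with its indicator. Let $\Phi$ list the entries of $H$, of the matrices $H_y=[\langle a_iyb_j\rangle_\theta]$, and of $(\langle a_i\rangle_\theta)_i$.

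The function $g$ is not rational in $\Phi$ over $\mathbb C$. Otherwise, taking real or imaginary parts would express it as a quotient of elements of $\mathcal R$.

We use two standard facts [3, Chapter AG]. Images of constructible sets under morphisms are constructible. In characteristic zero, a regular function that is constant on the fibres of a dominant morphism of irreducible varieties is a rational function on the target. Together they show that
$$\{\theta_0\in U:\ \Phi(\theta_1)=\Phi(\theta_0)\text{ and }g(\theta_1)\neq g(\theta_0)\text{ for some }\theta_1\in U\}$$
is constructible and Zariski dense. It therefore contains almost every real parameter. Fix such a $\theta_0\in\Theta$ and a corresponding $\theta_1$.

Let $O_\theta$ be the matrix with columns $M_\theta(b_j)\mathbf 1$. Then
$$O_\theta^{-1}M_\theta(y)O_\theta=H^{-1}H_y,\qquad O_\theta^{-1}\mathbf 1=H^{-1}(\langle a_i\rangle_\theta)_i .$$
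Both right sides depend only on $\Phi$. Hence $M_{\theta_1}(w)\mathbf 1=O_{\theta_1}O_{\theta_0}^{-1}M_{\theta_0}(w)\mathbf 1$ for all $w\in\mathcal A$. Let $\nu$ be row $x$ of $O_{\theta_1}O_{\theta_0}^{-1}$.

If $T$ is unbiased, the rational identity $(M_\theta(T)\mathbf 1)_x=g(\theta)$ extends to $U$. So does $P_\theta\mathbf 1=\mathbf 1$. Consequently,
$$g(\theta_1)-g(\theta_0)=\sum_{x'}\nu_{x'}E_{x'}^{\theta_0}\big(T-g(\theta_0)\big).$$
By positivity, the laws of the observations satisfy $P_{x'}^{\theta_0}\le KP_x^{\theta_0}$ for all $x'$, with $K$ independent of $n$. Therefore
$$E_x^{\theta_0}|T-g(\theta_0)|\ge\frac{|g(\theta_1)-g(\theta_0)|}{K\|\nu\|_1}>0 .\qquad∎$$
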